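# Sample Complexity of Stochastic Convex Optimization over Nonconvex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to minimize an expected convex Lipschitz loss when the reported solution must lie in a given, possibly nonconvex, subset of the unit ball of a Hilbert space. For convex sets the answer is known to be independent of the dimension. We determine exactly which sets share this property, and we find the optimal rates under sparsity and rank constraints.

1. A set is learnable if and only if its scale-sensitive Radon number is finite at every scale. The sample complexity is the logarithm of this number, up to a factor $O(1/\epsilon^2)$ and a polylogarithmic change of scale.
2. For $k$-sparse vectors in dimension $d\ge 2k$, the sample complexity is $\Theta(k/\epsilon^2)$. The familiar factor $\log(d/k)$ is unnecessary, even though the output is exactly $k$-sparse.
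3. For $d\times d$ matrices of rank at most $r\le d/2$, the sample complexity is $\Theta(\min\{r^{3/2}\sqrt d/\epsilon^2,\ r^2/\epsilon^3\})$. It grows like $\sqrt d$ until $d\approx r/\epsilon^2$ and is independent of $d$ afterwards.

## 1 Introduction

Many learning tasks ask for an approximate solution of

$$\min_{x\in X}\ F_D(x):=\mathbb E_{z\sim D}[f(x;z)],\tag{1}$$

given only independent samples from an unknown distribution $D$. Throughout this paper, $X$ lies in the unit ball of a Hilbert space and each $f(\cdot\,;z)$ is convex and $1$-Lipschitz. If $X$ is convex, then $O(1/\epsilon^2)$ samples suffice for accuracy $\epsilon$ in every dimension. This holds although uniform convergence and empirical risk minimization (ERM) both fail in high dimension [21, 15].

Often the loss is convex but the constraint is not, because the model has to be sparse, of low rank, or discrete. Averaging then leaves the feasible set, and regularized minimizers need not be stable, so the usual dimension-free arguments break down. What remains is uniform convergence through covering numbers. It gives $O(k\log(ed/k)/\epsilon^2)$ samples for sparse vectors and $O(rd/\epsilon^2)$ for low-rank matrices.

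This leaves two questions, to which we know of no earlier answer. *Which feasible sets are learnable without any dependence on the dimension? What do sparsity and rank constraints really cost?* We answer both.

**Table 1: Sample complexity for convex $1$-Lipschitz losses at constant confidence.**

| Feasible set | Covering-number bound | Worst-case ERM | Best algorithm (this paper) |
|---|---|---|---|
| Arbitrary $X$ | finite only if $X$ is totally bounded | can be infinite | $\Omega(\log \mathcal R_X(5\epsilon))$ and $O\big(\log(2\mathcal R_X(\epsilon'))/\epsilon^2\big)$ |
| $k$-sparse, $d\ge2k$ | $O(k\log(ed/k)/\epsilon^2)$ | $\Omega(k\log(ed/k)/\epsilon)$ | $\Theta(k/\epsilon^2)$ |
| Rank $\le r$, $d\ge 2r$ | $O(rd/\epsilon^2)$ | $\Omega(rd/\epsilon)$ | $\Theta(\min\{r^{3/2}\sqrt d/\epsilon^2,\ r^2/\epsilon^3\})$ |

Here $\mathcal R_X$ is the Radon number of Definition 3.1 and $\epsilon'=c\epsilon/\log^2(1/\epsilon)$. The covering-number bounds are standard; see [12, Appendix B] and [10]. The ERM bounds are explained in Remark 5.2.

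### 1.1 Our contributions and relation to prior work

Our starting point is the work of Cheng, Zheng, Molinaro and Basu [12] on integer variables. They observe that a strongly convex function can take its minimum at several distant points of a nonconvex set, and that breaking such a tie is statistically expensive. They pair this with a localization argument for the upper bound. Separately, for nonconvex losses, they hide the optimum under one of many disjoint random tents. We combine the two constructions: the curvature of a tied quadratic can absorb the average of the tents, so that all losses stay convex. Sparsity constraints, rank constraints and the characterization of learnable sets are not considered in [12].

**Characterization of learnable feasible sets.** Radon's theorem splits any sufficiently large point set into two parts whose convex hulls meet. We ask that both hulls pass close to a common point *of $X$*. Theorem 3.2 shows that this property, at every scale, is equivalent to learnability. A single algorithm, a sequence of regularized ERMs over shrinking balls, learns every learnable set.

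**Sparse vectors.** Theorem 4.1 shows that the same algorithm needs only $O((k+\log(1/\delta))/\epsilon^2)$ samples to find a $k$-sparse vector that competes with all $k$-sparse vectors. This is optimal. We assume no smoothness or restricted strong convexity, and the unconstrained minimizer may be dense.

**Low-rank matrices.** Theorem 5.1 gives the optimal rate in $d,r,\epsilon$ and $\delta$ simultaneously. In every dimension it improves on the covering-number bound $rd/\epsilon^2$ by a factor of order at least $\sqrt{d/r}$. In high dimension the optimal excess loss decays like $m^{-1/3}$ in the sample size $m$, already for rank one.

**Related work.** For losses of the form $\ell(\langle a,x\rangle,y)$, Rademacher bounds are dimension-free over any subset of the ball [6]. They do not extend to general convex losses [21, 15]. Work on sparse and low-rank optimization typically assumes that the unconstrained optimum has the desired structure [2, 19], or relaxes the sparsity of the output [4]. The sample bounds in [2, 19] are proved under different assumptions and depend on the dimension. Helly and Radon numbers have been connected to proper classification [9] and to weak $\epsilon$-nets [20].

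Our proofs use several existing ideas.

- Convex caps on a spherical packing are due to Feldman [15]. Carmon, Livni and Yehudayoff [11] combined the nonnegativity of Bregman divergences with Bernstein's inequality at a single point; we do so along a chain.
- Regularization over shrinking regions appears, for convex sets, in [3, 16].
- Iterated Radon points come from [13] and were used to parallelize learning in [17]. Centerpoints in nonconvex sets are studied in [7], and dimension-free versions for convex sets in [1]. Our notion of depth is zonoid depth [18].
- Reweighting a distribution so that its mean has nearly rank one, or its covariance is small, appears in [5] and [14] respectively.

Our results concern samples only. The algorithm solves optimization problems over $X$, which can be computationally hard.

## 2 Preliminaries

Let $\mathcal H$ be a separable real Hilbert space, let $B(x,s)$ denote a closed ball, and let $\emptyset\ne X\subseteq B(0,1)$. A *loss map* is a function $f:\mathcal H\times\mathcal Z\to\mathbb R$ that is measurable in $z$ and is convex and $1$-Lipschitz in $x$. Subtracting $f(0;z)$ does not change excess losses, so we may assume that $F_D$ is finite.

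It is enough to define a loss on $B(0,1)$, since $x\mapsto\inf_{\|y\|\le1}\{f(y;z)+\|x-y\|\}$ is a convex $1$-Lipschitz extension. For radius $R$ and Lipschitz constant $G$, replace $\epsilon$ by $\epsilon/(GR)$ after rescaling $X$.

The sample complexity $m_X^\star(\epsilon,\delta)$ is the least $m$ such that every loss map admits a rule $A_m:\mathcal Z^m\to X$ with

$$\mathbb P_{S\sim D^m}\Big[F_D(A_m(S))-\inf_XF_D\le\epsilon\Big]\ge1-\delta\qquad\text{for all }D.$$

We call $X$ *learnable* if $m_X^\star(\epsilon,\delta)<\infty$ for all $\epsilon,\delta\in(0,1)$.

For probability measures, $\nu'\le h\nu$ means that $\nu'$ has density at most $h$ with respect to $\nu$. We then call $\nu'$ a *reweighting* of $\nu$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 3 Stochastic Convex Optimization over an Arbitrary Subset of a Ball

**Definition 3.1.** A tuple $(w_1,\dots,w_N)$ of points of $X$ is *$\eta$-independent* if, for every partition of $[N]$ into nonempty sets $V,V'$ and every $x\in X$,

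$$\operatorname{dist}\big(x,\operatorname{conv}\{w_i:i\in V\}\big)+\operatorname{dist}\big(x,\operatorname{conv}\{w_i:i\in V'\}\big)\ge\eta .$$

The *Radon number of $X$ at scale $\eta$*, written $\mathcal R_X(\eta)\in[1,\infty]$, is the supremum of the lengths of such tuples.

**Theorem 3.2.** *There are absolute constants $c,C>0$ such that, for every nonempty $X\subseteq B(0,1)$, every $0<\epsilon\le1/2$ and every $0<\delta\le1/4$,*

$$m_X^\star(\epsilon,\delta)\le\frac{C}{\epsilon^2}\left(\log\mathcal R_X\Big(\frac{c\,\epsilon}{\log^2(1/\epsilon)}\Big)+\log\frac1\delta\right).$$

*Moreover,*

$$m_X^\star(\epsilon,\delta)\ge\log_2\mathcal R_X(5\epsilon)-1 .$$

*In particular, $X$ is learnable if and only if $\mathcal R_X(\eta)<\infty$ for all $\eta>0$.*

Since the constants are absolute, a family of sets in growing dimensions has dimension-free sample complexity exactly when its Radon numbers are uniformly bounded at each scale.

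The proof is in Appendices B and C; here is the idea. Each round of the algorithm runs a regularized ERM in the current ball, moves the center to its output $w$, and halves the radius. The point $w$ need not generalize. We only need it to be close to some good feasible point.

Suppose this fails with probability more than $\delta$, and consider the law of $w$ on the failure event. Iterated Radon points give a mild reweighting of this law whose mean is close to some $x\in X$. The point $x$ is deterministic, so the empirical value and subgradient at $x$ concentrate with no dependence on the dimension. Strong convexity then shows that $x$ is good and that $w$ is close to it, a contradiction.

**Remark 3.3 (Examples).** If $X$ is convex, then $\mathcal R_X(\eta)\le1+8/\eta^2$: pair up the points, split each pair at random, and compare the two averages. Theorem 3.2 thus recovers the classical rate up to a logarithm.

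If $X$ consists of unit vectors and contains an infinite orthonormal sequence, it is not learnable. Indeed, points $y,y'$ in the two hulls are orthogonal, so $\|x-y\|+\|x-y'\|\ge\|y\|\ge1-\|x-y\|$, and $\mathcal R_X(1/2)=\infty$.

**Remark 3.4 (Both ends are attained).** Theorem 3.2 does not determine the power of $1/\epsilon$ for a given set, and neither of its bounds can be improved by such a power. The sets $\{e_1,\dots,e_N\}$ and $\{5\epsilon e_1,\dots,5\epsilon e_N\}$ both have Radon number $N$ at all scales up to $5\epsilon\le1$. For small $\epsilon$, the first needs $\Omega(\log N/\epsilon^2)$ samples, by Lemmas A.2 and D.2 with $v=0$. The second needs only $O(\log N)$, by Hoeffding's inequality and a union bound.

## 4 Stochastic Convex Optimization over Sparse Vectors

Let $\Sigma_{k,d}$ be the set of vectors in $\mathbb R^d$ with Euclidean norm at most $1$ and at most $k$ nonzero entries. We allow $d=\infty$, with $\mathcal H=\ell_2$.

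**Theorem 4.1.** *There is an absolute constant $C>0$ such that, for every integer $k\ge1$, every $k\le d\le\infty$, every $0<\epsilon\le1/2$ and every $0<\delta\le1/4$,*

$$m^\star_{\Sigma_{k,d}}(\epsilon,\delta)\le\frac{C}{\epsilon^2}\Big(k+\log\frac1\delta\Big).$$

*Moreover, there are absolute constants $c,c_0>0$ such that, if also $d\ge2k$ and $\epsilon\le c_0$,*

$$m^\star_{\Sigma_{k,d}}(\epsilon,\delta)\ge\frac{c}{\epsilon^2}\Big(k+\log\frac1\delta\Big).$$

The norm constraint has to be an inequality. By Remark 3.3, the $1$-sparse vectors of norm exactly $1$ are not learnable in $\ell_2$.

Sharp upper bounds require a finer tool than the Radon number.

**Definition 4.2.** The *weak entropy* $H_X(\eta)$ is the infimum of all $h\ge0$ with the following property. For every finitely supported probability measure $\nu$ on $X$, there are $x\in X$ and $\nu'\le e^h\nu$ such that

$$\mathbb E_{w\sim\nu'}\langle a,w-x\rangle^2\le\eta^2\|a\|^2\qquad\text{for all }a\in\mathcal H .$$

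We also put $I_X(u):=\int_u^1\sqrt{H_X(\eta)/\eta}\,d\eta$.

The reweighted measure has to be close to $x$ in each direction separately, not in norm. This is why $H_X$ can be finite for sets that are not totally bounded.

**Proposition 4.3.** *Suppose that $K\ge0$ and $p\in[0,1]$ satisfy $I_X(u)^2\le Ku^{-p}$ for all $0<u<1$. Then, for $0<\epsilon\le1/2$ and $0<\delta\le1/4$,*

$$m^\star_X(\epsilon,\delta)\le\frac C{\epsilon^2}\Big(K\epsilon^{-p}+\log\frac1\delta\Big).$$

The proof reweights the failure event repeatedly, at scales $\eta_1>\eta_2>\cdots$. This produces feasible points $x_1,x_2,\dots$ whose expected regularized losses are within $O(\eta_j)$ of optimal. By convexity, the difference between the losses at $x_j$ and $x_{j-1}$ is bounded below by a linear term of typical size $\eta_j$. A bounded, nearly nonnegative variable with mean $O(\eta_j)$ has variance $O(\eta_j)$. With $n$ samples, the $j$-th link of the chain therefore costs about $\sqrt{\eta_jH_X(\eta_j)/n}$.

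For sparse vectors we show that $H_X(\eta)\le4k\log(3/\eta)$, and these costs sum to $O(\sqrt{k/n})$. The proofs for this section and the next are in Appendix D.

## 5 Stochastic Convex Optimization over Low-Rank Matrices

Let $\mathcal M_{r,d}$ be the set of $d\times d$ matrices of rank at most $r$ and Frobenius norm at most $1$. Losses are Lipschitz in the Frobenius norm. For $d=\infty$, $\mathcal H$ is the space of Hilbert–Schmidt operators on $\ell_2$.

**Theorem 5.1.** *There is an absolute constant $C>0$ such that, for every integer $r\ge1$, every $r\le d\le\infty$, every $0<\epsilon\le1/2$ and every $0<\delta\le1/4$,*

$$m^\star_{\mathcal M_{r,d}}(\epsilon,\delta)\le\frac C{\epsilon^2}\left(\min\Big\{r^{3/2}\sqrt d,\ \frac{r^2}\epsilon\Big\}+\log\frac1\delta\right).$$

*Moreover, there are absolute constants $c,c_0>0$ such that, if also $d\ge2r$ and $\epsilon\le c_0$,*

$$m^\star_{\mathcal M_{r,d}}(\epsilon,\delta)\ge\frac c{\epsilon^2}\left(\min\Big\{r^{3/2}\sqrt d,\ \frac{r^2}\epsilon\Big\}+\log\frac1\delta\right).$$

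The upper bound follows from Proposition 4.3 and the estimate $H_X(\eta)\le2rd\log(1+4r/(d\eta^2))$. We obtain this estimate by a Gaussian reweighting of the two factors of the matrix.

The lower bound explains the exponents. In an $n\times n$ block, all normalized rank-$r$ projections are tied as nearest feasible points to $I_n/\sqrt r$, and $e^{\Omega(rn)}$ of them are far apart. To be $1$-Lipschitz, the squared distance to $I_n/\sqrt r$ must be scaled by about $\sqrt{r/n}$. This much curvature absorbs caps that appear with probability about $\sqrt{r/n}$. Finding the one cap whose probability is lower by about $\epsilon$ then takes $\sqrt{r/n}\cdot rn/\epsilon^2$ samples. The construction is valid for $n$ up to about $\min\{d,r/\epsilon^2\}$.

**Remark 5.2 (ERM is not dimension-free).** Feldman's argument [15] applies to both constraints. Take a constant-separated set $W\subseteq X$ of unit vectors and the caps $\psi_w$ from the proof of Lemma D.2, which have height $b^2$. Let the loss be a sum of caps, each present independently with probability $2\epsilon/b^2\le1/2$.

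If $m\le c\log|W|/\epsilon$, then with probability at least $1-1/e$ some cap never appears. Its center is an empirical minimizer with excess loss $2\epsilon$. One can take $\log|W|=\Omega(k\log(ed/k))$ for sparse vectors [12, Lemma D.1], and $\log|W|=\Omega(rd)$ for low-rank matrices (Appendix D.4).

## Appendix A. Learning-theoretic tools

The following testing inequalities are standard; see [12, Lemma B.1].

**Lemma A.1.** *Let $P_0,P_1,\dots,P_N$ be probability measures on a common space.*

1. *If $E_1,\dots,E_N$ are disjoint events with $P_i(E_i)\ge3/4$, then $\max_i\mathrm{KL}(P_i\|P_0)\ge\frac34\log N-\log2$.*
2. *If $P_1(E)\ge1-\delta$ and $P_0(E)\le\delta\le1/4$, then $\mathrm{KL}(P_1\|P_0)\ge\frac14\log(1/\delta)$.*

**Lemma A.2.** *If $X$ contains a unit vector $e$ and also $-e$, then $m^\star_X(\epsilon,\delta)\ge\log(1/\delta)/(64\epsilon^2)$ for all $\epsilon,\delta\le1/4$.*

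*Proof.* Let $f(x;z)=-z\langle e,x\rangle$, where $z\in\{\pm1\}$ has mean $2\epsilon$ or $-2\epsilon$. For an $\epsilon$-optimal $x$, the sign of $\langle e,x\rangle$ is the sign of the mean. The divergence between the two laws of $z$ is at most $16\epsilon^2$. Apply Lemma A.1(2). ∎

For $S=(z_1,\dots,z_n)\sim D^n$, write $P_ng=\frac1n\sum_ig(z_i)$ and $Dg=\mathbb E\,g(z)$.

**Lemma A.3.** *Let $t\ge1$. Each of the following holds with probability at least $1-e^{-t}$.*

1. *If $g$ takes values in a separable Hilbert space and $\|g\|\le M$, then $\|P_ng-Dg\|\le CM\sqrt{t/n}$.*
2. *If $g$ is real-valued, $|g|\le M$ and $Dg^2\le\sigma^2$, then $|P_ng-Dg|\le C(\sigma\sqrt{t/n}+Mt/n)$.*
3. *For a class of functions as in (2) that is separable in the uniform norm,*
$$\sup_g|P_ng-Dg|\le2\,\mathbb E\sup_g|P_ng-Dg|+C\big(\sigma\sqrt{t/n}+Mt/n\big).$$

Part (1) follows from $\mathbb E\|P_ng-Dg\|^2\le M^2/n$ and the bounded differences inequality. Part (2) is Bernstein's inequality. Part (3) is Talagrand's inequality in the form given in [8].

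If $Q\le e^tD^n$ and $u\ge0$, then (1) at level $t+u$ fails with $Q$-probability at most $e^{-u}$. Integrating over $u$ gives

$$\mathbb E_Q\|P_ng-Dg\|\le CM\sqrt{t/n}.\tag{2}$$

## Appendix B. The localization algorithm

### B.1 One step

A *step* is specified by a center $\bar x\in X$, a radius $0<s\le2$, an accuracy $0<\alpha\le s/4$ and a batch size $n$. Put

$$Y:=X\cap B(\bar x,s),\qquad\lambda:=\alpha/s^2,\qquad\varphi(x;z):=f(x;z)-f(\bar x;z)+\lambda\|x-\bar x\|^2 .$$

Let $\Phi$ and $\Phi_S$ be the population and empirical averages of $\varphi$, and let $\Phi^\star:=\inf_Y\Phi$. Fix a dense sequence in $Y$. The step draws $S\sim D^n$ and returns the first point $w=w(S)$ of the sequence with $\Phi_S(w)\le\inf_Y\Phi_S+\alpha/100$. Thus $w$ is measurable and takes countably many values.

The step *succeeds* if some $x\in X$ satisfies $\|x-w\|\le s/2$ and $\Phi(x)\le\Phi^\star+\alpha$. Otherwise it *fails*. The regularizer is nonnegative and is at most $\alpha$ on $Y$, so success implies

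$$\inf_{X\cap B(w,s/2)}F_D\le\inf_{X\cap B(\bar x,s)}F_D+2\alpha.\tag{3}$$

Let $g(x;z)$ be the minimum-norm subgradient of $f(\cdot\,;z)$ at $x$, plus $2\lambda(x-\bar x)$. It is measurable in $z$. Write $g_D(x)$ and $g_S(x)$ for its population and empirical averages. For $x\in B(\bar x,2s)$ we have $\|g(x;z)\|\le1+4\lambda s\le2$ and $|\varphi(x;z)|\le4s$.

Fix $y\in Y$ with $\Phi(y)\le\Phi^\star+\alpha/100$. By strong convexity,

$$\Phi_S(x)+\langle g_S(x),w-x\rangle+\lambda\|w-x\|^2\le\Phi_S(w)\le\Phi_S(y)+\alpha/100 .$$

Hence, for every $S$ and every $x$,

$$\Phi(x)-\Phi^\star+\lambda\|w-x\|^2\le\frac\alpha{50}+(\Phi_S-\Phi)(y)+(\Phi-\Phi_S)(x)-\langle g_S(x),w-x\rangle.\tag{4}$$

On the failure event, the left side has a lower bound.

**Lemma B.1.** *Let $Q$ be a probability measure concentrated on samples for which the step fails. Let $x\in X$ satisfy $\|\mathbb E_Qw-x\|\le s/16$. Then $x\in B(\bar x,2s)$, $\Phi(x)\ge\Phi^\star$, and*

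$$\Phi(x)-\Phi^\star+\lambda\,\mathbb E_Q\|w-x\|^2\ge\alpha/4 .$$

*Proof.* The first claim holds because $\mathbb E_Qw\in B(\bar x,s)$. The other two are clear if $\Phi(x)>\Phi^\star+\alpha$. Otherwise, failure means that $\|w-x\|>s/2$ holds $Q$-almost surely. Then

$$s^2\ge\mathbb E_Q\|w-\bar x\|^2=\|x-\bar x\|^2+2\langle x-\bar x,\mathbb E_Qw-x\rangle+\mathbb E_Q\|w-x\|^2\ge\|x-\bar x\|^2-\frac{s^2}4+\frac{s^2}4 .$$

So $x\in Y$, and therefore $\Phi(x)\ge\Phi^\star$. Finally, $\lambda\mathbb E_Q\|w-x\|^2\ge\lambda s^2/4=\alpha/4$. ∎

We will use two simple facts.

- If the step fails with probability greater than $\delta$, there is an event $A$ of failing samples with $D^n(A)\ge\delta$ on which $w$ takes finitely many values.
- Suppose that $w$ has a finitely supported law $\nu$ under $Q$, and that $\nu'\le h\nu$. Multiplying $Q$ by $\nu'(w)/\nu(w)$ gives a probability measure $Q'\le hQ$ under which $w\sim\nu'$.

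### B.2 The full algorithm

Let $T:=\lceil\log_2(4/\epsilon)\rceil$ and set

$$s_i:=2^{1-i},\qquad\alpha_i:=\frac{\epsilon}{16\min\{(i+1)^2,T\}},\qquad\delta_i:=2^{-i-1}\delta .$$

For $i<T$ we have $s_i>\epsilon/2$, so $\alpha_i\le s_i/4$. Start from any $\bar x_0\in X$. For $i=0,\dots,T-1$, let $\bar x_{i+1}$ be the output of the step $(\bar x_i,s_i,\alpha_i,n_i)$ on a fresh batch. Return $\bar x_T$.

**Lemma B.2.** *Suppose that, for every center, loss map and distribution, step $i$ fails with probability at most $\delta_i$. Then $m_X^\star(\epsilon,\delta)\le\sum_{i<T}n_i$.*

*Proof.* With probability at least $1-\delta$ all steps succeed. We have $X\subseteq B(\bar x_0,s_0)$, $s_T\le\epsilon/2$, and $\sum_{i<T}\alpha_i\le\frac\epsilon{16}(\frac{\pi^2}6+1)\le\epsilon/4$. By (3) and the Lipschitz property,

$$F_D(\bar x_T)\le\inf_{X\cap B(\bar x_T,s_T)}F_D+s_T\le\inf_XF_D+2\sum_{i<T}\alpha_i+\frac\epsilon2\le\inf_XF_D+\epsilon .\qquad∎$$

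## Appendix C. Proofs for arbitrary feasible sets

### C.1 Dimension-free centerpoints

**Lemma C.1.** *Let $0<\eta\le1/2$ and suppose that $N:=\mathcal R_X(\eta)+1$ is finite. For every finitely supported probability measure $\nu$ on $X$, there are $x\in X$ and $\nu'\le4N^4\nu$ with*

$$\|\mathbb E_{\nu'}w-x\|\le5\eta\log_2(2/\eta).$$

*Proof.* Let $h:=4N^4$ and $Z:=\{\mathbb E_{\nu'}w:\nu'\le h\nu\}$. This is a compact convex subset of $B(0,1)$. For $v\in\mathcal H$, let $\sigma(v):=\max_{\zeta\in Z}\langle v,\zeta\rangle$, fix a maximizer $\zeta(v)$, and put $\Gamma_v:=\{w:\langle v,w\rangle>\sigma(v)\}$. Then $\nu(\Gamma_v)<1/h$. Otherwise the mean of $\nu(\cdot\mid\Gamma_v)$ would lie in both $Z$ and $\Gamma_v$.

Let $q:=\lfloor4/\eta^2\rfloor\ge16$, and let $\ell=2^L$ be the least power of two with $\ell\ge q^2$. Call $(y_1,\dots,y_\ell)$ *separated* if some unit vector $a$ satisfies $\langle a,y_i\rangle\ge\sigma(a)+\eta$ for all $i$.

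*Separated tuples are rare.* Given a separated tuple in $X$, run the following perceptron. Start at $v=0$. While some $y_i\notin\Gamma_v$, add $y_i-\zeta(v)$ to $v$. Since $\langle v,y_i-\zeta(v)\rangle\le0$, an update raises $\|v\|^2$ by at most $4$. It raises $\langle a,v\rangle$ by at least $\eta$. So there are at most $q$ updates, and at the end all $y_i$ lie in $\Gamma_v$.

There are at most $(\ell+1)^q\le2^\ell$ index sequences of length at most $q$. For a fixed sequence, the resulting $v$ depends only on the points that the sequence names, and at least $\ell-q\ge\ell/2$ other points must fall in $\Gamma_v$. Therefore $\ell$ independent draws from $\nu$ are separated with probability at most

$$2^\ell h^{-\ell/2}=N^{-2\ell}.$$

*Iterated Radon points.* Label the leaves of the complete $N$-ary tree of height $L$ by independent draws from $\nu$. The tree has $\binom N2^{\ell-1}<N^{2\ell}$ complete binary subtrees of height $L$. So we can fix a labeling in which none of them has separated leaves.

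Now label the internal nodes from the bottom up. The $N$ labels of the children of a node are not $\eta$-independent. Hence we can label the node by a point of $X$ within distance $\eta$ of the convex hulls of two disjoint sets of its children. Let $x$ be the label of the root.

Fix a unit vector $a$. An internal node with label $u$ has two children, one in each of the two sets, whose labels $u'$ satisfy $\langle a,u'\rangle\ge\langle a,u\rangle-\eta$. Descending from the root gives a complete binary subtree whose leaves all satisfy $\langle a,y_i\rangle\ge\langle a,x\rangle-L\eta$. These leaves are not separated, so $\langle a,x\rangle\le\sigma(a)+(L+1)\eta$.

As $a$ was arbitrary, $\operatorname{dist}(x,Z)\le(L+1)\eta$. Finally, $L+1\le4\log_2(2/\eta)+2\le5\log_2(2/\eta)$. ∎

**Lemma C.2.** *Let $0<\eta\le1/2$ satisfy $5\eta\log_2(2/\eta)\le\alpha/20$. A step fails with probability at most $\delta$ whenever*

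$$n\ge C\frac{s^2}{\alpha^2}\Big(\log\mathcal R_X(\eta)+\log\frac e\delta\Big).$$

*Proof.* Suppose not, and take the event $A$ from Appendix B.1. Apply Lemma C.1 to the law of $w$ given $A$. We obtain $x\in X$ and a measure $Q\le e^tD^n$ concentrated on $A$, where $t=\log(4N^4/\delta)$, such that $\|\mathbb E_Qw-x\|\le\alpha/20\le s/16$.

By Lemma B.1, $x\in B(\bar x,2s)$, so $\|w-x\|\le3s$. Hence

$$-\mathbb E_Q\langle g_S(x),w-x\rangle\le2\|\mathbb E_Qw-x\|+3s\,\mathbb E_Q\|g_S(x)-g_D(x)\| .$$

The points $x$ and $y$ are deterministic. Taking $Q$-expectations in (4) and using (2) three times gives

$$\Phi(x)-\Phi^\star+\lambda\mathbb E_Q\|w-x\|^2\le\frac\alpha{50}+\frac\alpha{10}+Cs\sqrt{t/n}.$$

For $n$ as in the statement, the right side is less than $\alpha/4$. This contradicts Lemma B.1. ∎

### C.2 Proof of Theorem 3.2

*Upper bound.* Let $\eta:=c\epsilon/\log^2(1/\epsilon)$. For a small absolute constant $c$, we have $5\eta\log_2(2/\eta)\le\epsilon/(320T)\le\alpha_i/20$ for all $i$. By Lemma C.2, we may take

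$$n_i\le1+C\,\frac{4^{-i}(i+1)^4}{\epsilon^2}\Big(\log\mathcal R_X(\eta)+i+\log\frac1\delta\Big).$$

Sum over $i<T$ and apply Lemma B.2.

*Lower bound.* Let $(w_1,\dots,w_N)$ be $5\epsilon$-independent. For nonempty $V\subseteq[N]$, define

$$f(x;V):=\operatorname{dist}(x,\operatorname{conv}\{w_i:i\in V\}),$$

and put $f(x;\emptyset):=0$. This is a loss map. Let $D_0$ be uniform on all subsets of $[N]$, and let $D_u$ be uniform on those containing $u$. Then $\min_XF_{D_u}=F_{D_u}(w_u)=0$. For $u\ne v$ and $x\in X$,

$$F_{D_u}(x)+F_{D_v}(x)\ge2^{1-N}\sum_{V:\,u\in V,\ v\notin V}\big(f(x;V)+f(x;[N]\setminus V)\big)\ge\frac{5\epsilon}2 .$$

Thus the events $E_u$ that a given rule returns an $\epsilon$-optimal point for $D_u$ are disjoint. Since $D_u\le2D_0$, a successful rule satisfies

$$\tfrac34N\le\sum_uD_u^m(E_u)\le2^m\sum_uD_0^m(E_u)\le2^m .\qquad∎$$

## Appendix D. Proofs for sparse vectors and low-rank matrices

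### D.1 Chaining and the proof of Proposition 4.3

**Lemma D.1.** *A step fails with probability at most $\delta$ whenever*

$$n\ge\frac C{\alpha^2}\Big(s\,I_X(\alpha/800)^2+s^2\log\frac e\delta\Big).$$

*Proof.* Let $\eta_j:=2^{-j-3}s$ for $j\ge1$, and let $J$ be the least index with $\eta_J\le\alpha/200$. Since $\eta_1\ge\alpha/4$, we have $\eta_j>\alpha/400$ for all $j\le J$. Put

$$H_j:=H_X(\eta_j),\qquad t_j:=\log\frac8\delta+\sum_{i\le j}(H_i+2),\qquad\beta_j:=\sqrt{s\eta_jt_j/n}.$$

The function $H_X$ is nonincreasing, so $\sqrt{\eta_jH_j}\le2\int_{\eta_j/2}^{\eta_j}\sqrt{H_X(\eta)/\eta}\,d\eta$. Subadditivity of the square root and the geometric decay of $\eta_j$ give

$$\sum_{j\le J}\sqrt{\eta_jt_j}\le C\sqrt{s\log(e/\delta)}+C\sum_{j\le J}\sqrt{\eta_jH_j}\le C\sqrt{s\log(e/\delta)}+C\,I_X(\alpha/800).$$

So, for an absolute constant $\theta\le1/400$ to be chosen below, the hypothesis on $n$ ensures

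$$\sum_{j\le J}\beta_j\le\theta\alpha.\tag{5}$$

In particular $\beta_j\le\eta_j$. We record that

$$st_j/n=\beta_j^2/\eta_j\le\beta_j,\qquad\eta_j\sqrt{t_j/n}\le\beta_j,\qquad s\sqrt{t_1/n}=4\beta_1.\tag{6}$$

Suppose that the step fails with probability greater than $\delta$, and take the event $A$ from Appendix B.1. Below, $C_1\ge1$ is a sufficiently large absolute constant that does not depend on $\theta$. By Lemma A.3(1) and (6), the part of $A$ on which $(\Phi_S-\Phi)(y)\le C_1\beta_1$ has probability at least $\delta/2$. Let $Q_0$ be $D^n$ conditioned on this part, and let $x_0:=\bar x$.

*Construction of the chain.* We construct $x_j\in X$ and $Q_j\le2e^{H_j+1}Q_{j-1}$ for $j=1,\dots,J$. Given $Q_{j-1}$, Definition 4.2 provides $x_j\in X$ and $Q_j'\le e^{H_j+1}Q_{j-1}$ with

$$\mathbb E_{Q_j'}\langle a,w-x_j\rangle^2\le\eta_j^2\|a\|^2\qquad\text{for all }a.\tag{7}$$

Multiplying the density bounds gives $Q_j'\le\frac18e^{t_j}D^n$. By (7), $\|\mathbb E_{Q_j'}w-x_j\|\le\eta_j\le s/16$. Lemma B.1 therefore gives $x_j\in B(\bar x,2s)$ and

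$$\Delta_j:=\Phi(x_j)-\Phi^\star\ge0 .$$

Define a seminorm and a loss increment by

$$|v|_j^2:=\mathbb E_{z\sim D}\langle g(x_j;z),v\rangle^2,\qquad\xi_j(z):=\varphi(x_j;z)-\varphi(x_{j-1};z).$$

Since $\|g\|\le2$, inequality (7) yields

$$\mathbb E_{Q_j'}|w-x_j|_i^2\le4\eta_j^2\qquad\text{for }1\le i\le j.\tag{8}$$

Consider the following three properties of the sample.

- **(P1)** $|w-x_j|_j\le4\eta_j$.
- **(P2)** $|\langle g_S(x_j)-g_D(x_j),v\rangle|\le C_1(\beta_1+\beta_j)$ for all $v$ with $\|v\|\le3s$ and $|v|_j\le4\eta_j$.
- **(P3)** $|P_n\xi_j-D\xi_j|\le C_1\beta_j\sqrt{1+\Delta_j/\eta_j}$.

By (8) and Markov's inequality, (P1) fails with $Q_j'$-probability at most $1/4$.

In (P2), the functions $z\mapsto\langle g(x_j;z),v\rangle$ are bounded by $6s$ and have second moment at most $16\eta_j^2$. The expected supremum of their deviations is at most $3s\,\mathbb E\|g_S(x_j)-g_D(x_j)\|\le6s/\sqrt n$. By Lemma A.3(3) and (6), (P2) fails with $D^n$-probability at most $e^{-t_j}$.

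For (P3), we claim that

$$D|\xi_j|\le\Delta_j+64\eta_j .$$

For $j=1$ this holds because $|\xi_1|\le4s=64\eta_1$. For $j\ge2$, convexity gives $\xi_j(z)\ge\langle g(x_{j-1};z),x_j-x_{j-1}\rangle$. So the negative part of $\xi_j$ has mean at most

$$|x_j-x_{j-1}|_{j-1}\le\mathbb E_{Q_j'}|w-x_{j-1}|_{j-1}+\mathbb E_{Q_j'}|w-x_j|_{j-1}\le4\eta_{j-1}+2\eta_j=10\eta_j .$$

Here we used (8), and the fact that (P1) at level $j-1$ holds $Q_{j-1}$-almost surely by the construction below. Also $D\xi_j=\Delta_j-\Delta_{j-1}\le\Delta_j$. Hence $D|\xi_j|\le\Delta_j+20\eta_j$, which proves the claim.

Since $|\xi_j|\le8s$, we get $D\xi_j^2\le8s(\Delta_j+64\eta_j)$. By Lemma A.3(2) and (6), (P3) fails with $D^n$-probability at most $e^{-t_j}$.

Consequently (P1)–(P3) hold together with $Q_j'$-probability at least $1-\frac14-\frac18-\frac18=\frac12$. Let $Q_j$ be $Q_j'$ conditioned on them. This completes the construction.

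*The contradiction.* Let $M:=\max_{j\le J}\Delta_j/\eta_j$. Under $Q_J$, properties (P1)–(P3) hold almost surely at every level. Since $\varphi(x_0;z)=0$, we have

$$(\Phi-\Phi_S)(x_j)=\sum_{i\le j}(D\xi_i-P_n\xi_i).$$

Moreover, $\|w-x_j\|\le3s$ and $|\langle g_D(x_j),w-x_j\rangle|\le|w-x_j|_j\le4\eta_j$. Inserting these facts into (4) and using (5), we find that, $Q_J$-almost surely and for every $j\le J$,

$$\Delta_j+\lambda\|w-x_j\|^2\le\frac\alpha{50}+4\eta_j+4C_1\theta\alpha\sqrt{1+M}.\tag{9}$$

Choose $\theta:=1/(1600C_1)$. Divide (9) by $\eta_j>\alpha/400$ and maximize over $j$. This gives $M\le12+\sqrt{1+M}$, so $M\le24$. For $j=J$, the right side of (9) is then at most $\frac\alpha{50}+\frac\alpha{50}+\frac\alpha{80}<\frac\alpha4$.

On the other hand, (7) and $Q_J\le2Q_J'$ give $\|\mathbb E_{Q_J}w-x_J\|\le\sqrt2\,\eta_J\le s/16$. So (9) contradicts Lemma B.1, applied to $Q_J$ and $x_J$. ∎

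*Proof of Proposition 4.3.* We have $\alpha_i\ge\epsilon/(16(i+1)^2)$. By Lemma D.1, we may take

$$n_i\le1+\frac C{\epsilon^2}\Big(2^{-i}(i+1)^6K\epsilon^{-p}+4^{-i}(i+1)^4\big(i+\log\tfrac1\delta\big)\Big).$$

Sum over $i<T$ and apply Lemma B.2. ∎

### D.2 Lower bounds from ties

The next lemma joins the idea of the tied quadratic in [12, Lemma E.4] with the hidden tent in [12, Lemma D.3], using convex caps as in [15].

**Lemma D.2.** *Let $\Lambda\ge1$, $0<\gamma\le1$ and $b:=\gamma^2/8$. Let $v\in\mathcal H$ satisfy $\|v\|\le\Lambda$. Let $W\subseteq X$ be a finite set of unit vectors at pairwise distance at least $\gamma$, each of which is a nearest point of $X$ to $v$. Then, for $\epsilon\le b^2/(16\Lambda)$ and $\delta\le1/4$,*

$$m_X^\star(\epsilon,\delta)\ge\frac{b^4}{64\Lambda\epsilon^2}\Big(\frac34\log|W|-\log2\Big).$$

*Proof.* On $B(0,1)$, define

$$q(x):=\|x-v\|^2,\qquad\psi_w(x):=\big(\max\{0,\langle w,x\rangle-1+b\}\big)^2\quad(w\in W).$$

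For distinct $w,w'\in W$ we have $\|w+w'\|\le\sqrt{4-\gamma^2}\le2-2b$. So at most one cap $\psi_w$ is positive at any point of the ball. With $p:=1/(8\Lambda)$ and $V\subseteq W$, let

$$f(x;V):=p\Big(q(x)-\sum_{w\in W}\psi_w(x)\Big)+\sum_{w\in V}\psi_w(x).$$

Along any unit-speed segment in the ball, $q-\sum_w\psi_w$ is $C^1$ and piecewise quadratic, with second derivative at least $2-2=0$. Hence $f(\cdot\,;V)$ is convex. Its gradient has norm at most $2p(1+\Lambda)+2b\le1$.

Let $\rho:=2\epsilon/b^2$, so that $\rho\le p$. Under $D_0$, put each $w$ into $V$ independently with probability $p$. Define $D_u$ in the same way, except that $u$ is included with probability $p-\rho$. Then

$$F_{D_u}=pq-\rho\psi_u .$$

We have $F_{D_u}(u)=p\min_Xq-2\epsilon$. Any $x\in X$ with $\psi_u(x)=0$ has $F_{D_u}(x)\ge p\min_Xq$. So an $\epsilon$-optimal point satisfies $\psi_u(x)>0$, and the success events for different $u$ are disjoint. Finally,

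$$\mathrm{KL}(D_u\|D_0)\le\frac{\rho^2}{p(1-p)}\le\frac{64\Lambda\epsilon^2}{b^4}.$$

Apply Lemma A.1(1) to the $m$-fold products. ∎

To build $W$ we use the usual greedy packing. By Hoeffding's inequality, a Hamming ball of radius $M/4$ contains at most a fraction $e^{-M/8}$ of the $M$-dimensional cube. Hence a subset of the cube of density $\mu$ contains at least $\mu e^{M/8}$ points at pairwise Hamming distance at least $M/4$.

### D.3 Proof of Theorem 4.1

**Lemma D.3.** *For $X=\Sigma_{k,d}$ and $0<\eta\le1$, we have $H_X(\eta)\le4k\log(3/\eta)$.*

*Proof.* Let $\tau:=\eta/(2\sqrt k)$. The *items* of $w\in X$ are the pairs $(i,\ell)$ such that $w_i\ne0$ and $\ell\in\mathbb Z$ is $w_i/\tau$ rounded toward zero. Each $w$ has at most $k$ items, and they satisfy $\sum\ell^2\le4k/\eta^2$. Put

$$\pi(\ell):=\frac{\eta^2}{16(1+\ell^2)},\qquad\text{so that}\qquad\sum_{\ell\in\mathbb Z}\pi(\ell)\le\frac{\eta^2}4 .$$

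Start from $\nu$. While some item $(i,\ell)$ that has not been selected occurs with probability at least $\pi(\ell)$ under the current measure, select it and condition on its occurrence. All selected items belong to a common $w$, so at most $k$ are selected. The final measure satisfies $\nu'\le e^h\nu$, where, by concavity of the logarithm,

$$h=\sum_{\text{selected}}\log\frac1{\pi(\ell)}\le k\log\frac{16}{\eta^2}+k\log\Big(1+\frac4{\eta^2}\Big)\le4k\log\frac3\eta .$$

Let $E$ be the set of selected coordinates, and let $x:=\sum_{\text{selected}}\tau\ell\,e_i$. Since we rounded toward zero, $x\in X$. Under $\nu'$, the restriction of $w-x$ to $E$ has norm at most $\tau\sqrt k=\eta/2$.

For $i\notin E$, the stopping rule gives $\nu'(w_i\ne0)\le\eta^2/4$. By the Cauchy–Schwarz inequality,

$$\mathbb E_{\nu'}\Big(\sum_{i\notin E}a_iw_i\Big)^2\le\sum_{i\notin E}a_i^2\,\nu'(w_i\ne0)\le\frac{\eta^2}4\|a\|^2 .$$

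The triangle inequality in $L_2(\nu')$ finishes the proof. ∎

*Upper bound.* The function $\sqrt{\log(3/\eta)/\eta}$ is integrable on $(0,1)$. So Lemma D.3 gives $I_X(u)^2\le Ck$ for all $u$. Apply Proposition 4.3 with $p=0$.

*Lower bound.* Let $v:=k^{-1/2}\sum_{i\le2k}e_i$, so that $\|v\|=\sqrt2$. Every $k$-sparse $x$ satisfies $\langle v,x\rangle\le\|x\|$. Hence

$$\|x-v\|^2\ge\|x\|^2-2\|x\|+\|v\|^2\ge\|v\|^2-1.\tag{10}$$

Equality holds at the unit vectors $k^{-1/2}\sum_{i\le k}e_{2i-\omega_i}$, for $\omega\in\{0,1\}^k$. Greedy packing selects at least $e^{k/8}$ of them at pairwise squared distance at least $1/2$. Lemma D.2 with $\gamma=1/2$ and $\Lambda=\sqrt2$ gives

$$m^\star_X(\epsilon,\delta)\ge(ck-C)/\epsilon^2\qquad\text{for }\epsilon\le c_0 .$$

Since $\log(1/\delta)\ge1$, a convex combination of this bound and Lemma A.2 proves the claim. ∎

### D.4 Proof of Theorem 5.1

**Lemma D.4.** *Let $\mu$ be a finitely supported probability measure on $\{\zeta\in\mathbb R^M:\|\zeta\|\le R\}$, and let $\sigma>0$. There is $\mu'\le e^h\mu$ with $\operatorname{Cov}(\mu')\preceq\sigma^2I$, where*

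$$h=M\log\Big(1+\frac{R^2}{M\sigma^2}\Big)\le\frac{R^2}{\sigma^2}.$$

*Proof.* The function $G(y):=\mathbb E_\mu\exp(-\|\zeta-y\|^2/(2\sigma^2))$ is positive and vanishes at infinity. So it has a maximizer $y^\star$. Let $\mu'$ have density $\exp(-\|\zeta-y^\star\|^2/(2\sigma^2))/G(y^\star)$ with respect to $\mu$. This density is at most $1/G(y^\star)$.

The Hessian of $\log G$ at $y^\star$ equals $\sigma^{-4}\operatorname{Cov}(\mu')-\sigma^{-2}I$ and is negative semidefinite. This is the covariance bound.

Put $u:=R^2/(M\sigma^2)$. Averaging $G$ over $y\sim N(0,u\sigma^2I)$ gives

$$G(y^\star)\ge(1+u)^{-M/2}\exp\Big(-\frac M2\cdot\frac u{1+u}\Big)\ge(1+u)^{-M}.\qquad∎$$

**Lemma D.5.** *For $X=\mathcal M_{r,d}$, we have $H_X(\eta)\le8r^2/\eta^2$. If $d<\infty$, then also*

$$H_X(\eta)\le2rd\log\Big(1+\frac{4r}{d\eta^2}\Big).$$

*Proof.* Write each $w$ in the support of $\nu$ as $w=UA$, where $U$ is $d\times r$ with orthonormal columns and $A=U^\top w$. The vector $\zeta=(U,A)$ has squared norm at most $r+1\le2r$.

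Apply Lemma D.4 to the law of $\zeta$, with $R^2=2r$, $\sigma=\eta/(2\sqrt r)$ and $M=2rd$. If $d=\infty$, apply it in the finite-dimensional span of the support. We obtain a reweighting $\nu'$ with the stated density bounds.

Let $\bar U,\bar A$ be the means under $\nu'$, and let $x:=\bar U\bar A$. This matrix has rank at most $r$, and $\|x\|_F\le\|\bar U\|_{\mathrm{op}}\|\bar A\|_F\le1$. So $x\in X$. For a matrix $a$ with $\|a\|_F=1$,

$$\langle a,w-x\rangle=\langle(U-\bar U)^\top a,\,A\rangle+\langle\bar U^\top a,\,A-\bar A\rangle .$$

The second term has second moment at most $\sigma^2$. The first is at most $\|(U-\bar U)^\top a\|_F$ in absolute value. Writing $U_l$ and $a_j$ for columns,

$$\mathbb E_{\nu'}\|(U-\bar U)^\top a\|_F^2=\sum_{l\le r}\sum_j\mathbb E_{\nu'}\langle U_l-\bar U_l,a_j\rangle^2\le r\sigma^2 .$$

Thus $\langle a,w-x\rangle$ has $L_2(\nu')$-norm at most $(\sqrt r+1)\sigma\le\eta$. ∎

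*Upper bound.* The first estimate of Lemma D.5 gives $I_X(u)^2\le32r^2/u$. For $d<\infty$, the second estimate and the substitution $\eta=2t\sqrt{r/d}$ give

$$I_X(u)\le\sqrt{2rd}\,\Big(\frac{4r}d\Big)^{1/4}\int_0^\infty\sqrt{\frac{\log(1+t^{-2})}t}\,dt .$$

The integral converges, so $I_X(u)^2\le Cr^{3/2}\sqrt d$. Apply Proposition 4.3 once with $p=1$ and once with $p=0$, and take the smaller bound.

*Lower bound.* Let $n$ be an integer with $2r\le n\le d$, and identify $n\times n$ matrices with the top left block. Let $v:=I_n/\sqrt r$ and $\Lambda:=\|v\|_F=\sqrt{n/r}$.

A matrix $x$ of rank at most $r$ has nuclear norm at most $\sqrt r\,\|x\|_F$, so $\langle v,x\rangle\le\|x\|_F$. Hence (10) holds again. Equality is attained at $P/\sqrt r$ for every orthogonal projection $P$ of rank $r$ on $\mathbb R^n$.

We now pack these projections. There is an absolute constant $K$ such that at least half of the matrices $A\in\{\pm n^{-1/2}\}^{(n-r)\times r}$ have operator norm at most $K$ [22, Theorem 4.4.5]. Greedy packing selects at least $\frac12e^{rn/16}$ of them with

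$$\|A-A'\|_F^2\ge r(n-r)/n\ge r/2\qquad\text{for }A\ne A' .$$

Let $P_A$ be the orthogonal projection onto the graph $\{(y,Ay):y\in\mathbb R^r\}$. Then

$$A-A'=\begin{pmatrix}-A'&I\end{pmatrix}(P_A-P_{A'})\begin{pmatrix}I\\A\end{pmatrix},$$

so $\|A-A'\|_F\le(1+K^2)\|P_A-P_{A'}\|_F$. The set $W:=\{P_A/\sqrt r\}$ is therefore $\gamma$-separated, for the absolute constant $\gamma:=1/(\sqrt2(1+K^2))$.

Let $b:=\gamma^2/8$ and $c_0:=b^2/32$. For $\epsilon\le c_0$, choose

$$n:=\min\Big\{d,\ \Big\lfloor\frac{b^4r}{256\epsilon^2}\Big\rfloor\Big\}.$$

Then $n\ge2r$, $n\ge c\min\{d,r/\epsilon^2\}$, and $\epsilon\le b^2/(16\Lambda)$. Lemma D.2 gives

$$m_X^\star(\epsilon,\delta)\ge\frac{c\,rn}{\Lambda\epsilon^2}-\frac C{\epsilon^2}=\frac{c\,r^{3/2}\sqrt n-C}{\epsilon^2}\ge\frac1{\epsilon^2}\Big(c\min\Big\{r^{3/2}\sqrt d,\frac{r^2}\epsilon\Big\}-C\Big).$$

A convex combination of this bound and Lemma A.2 completes the proof. ∎
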